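\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\SO}{\mathcal{SO}}
\newcommand{\Skew}{\operatorname{Skew}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf\Large Rotation Group Synchronization without the Quotient:\\ Lower Bounds for Newton and Exact Trust-Region Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least-squares formulation of rotation group synchronization is an optimization problem on $\SO(d)^n$ that is invariant under a common rotation. Zhu, Li and So showed that the Riemannian gradient method is the same on this manifold and on its quotient, and that its iterates converge linearly under small noise. They asked what happens for second-order methods. We prove lower bounds for two such methods, run on $\SO(d)^n$ with the exponential map. For Newton's method with $d=3$ and $n\ge4$, we construct open sets of arbitrarily small noise matrices and of starting points near the optimum on which the iterates do not converge. Their equivalence classes converge only linearly, and one Newton step gains less than two gradient steps. For the trust-region method with exact subproblem solutions, no special instance is needed. If $d\ge3$ and the radius is capped at $8\sqrt n$ or less, then for almost every data matrix, every run either stops at an exact critical point or fails to converge. Near any optimum whose quotient Hessian has condition number below $\kappa$, and with a cap of at most $3\sqrt{n/\kappa}$, the rate in the quotient is linear and not superlinear. For $d=3$, sufficiently small noise and a cap between $2\sqrt n$ and $8\sqrt n$, each late step near the optimum turns every block by more than one radian and reduces the gradient by at most a factor of ten.
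\end{abstract}

\section{Introduction}

In rotation group synchronization, one wishes to recover $G^\star=[G_1^\star;\ldots;G_n^\star]\in\SO(d)^n$ from
\[
C=G^\star G^{\star\top}+\Delta,
\]
where $\Delta$ is a symmetric noise matrix. The problem arises in computer vision and robotics, mostly with $d=3$ \cite{HTDL13,RCBL19}. The least-squares estimator solves
\begin{equation}\label{sync}\tag{Sync-R}
\min_{G\in\SO(d)^n}F(G):=-\tr(G^\top CG).
\end{equation}
The cost is constant on each class $[G]:=\{GQ\mid Q\in\SO(d)\}$. An algorithm can therefore be run either on the original manifold $\SO(d)^n$ or on the quotient $\SO(d)^n/\SO(d)$.

Most local convergence results for \eqref{sync} and its orthogonal version concern first-order methods, such as the generalized power method \cite{Lin22,ZWS21} and Riemannian gradient methods \cite{ZLS23,PHCH26}. Zhu, Li and So \cite{ZLS23} work under the deterministic condition
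\begin{equation}\label{noise}
\|\Delta\|\le\frac{n^{3/4}}{20\sqrt d},\qquad \|\Delta G^\star\|_\infty\le\frac n{20}.
\end{equation}
They show that the quotient Hessian is definite near the optimum and that the gradient method is the same on both manifolds. From this they derive linear convergence, not only of the classes $[G^k]$ but of the iterates $G^k$ themselves. In their concluding section they note that second-order directions differ on the two manifolds, and they pose the convergence of such methods as an open direction.

Some difficulties caused by symmetry are known. Wilson, Bindel and Snavely \cite{WBS16,WB20} observed that rotation averaging displays local convexity only after the gauge is removed. Symmetry is a standard reason for moving Newton's method to a quotient \cite{AIDV09}, \cite[Chapter 9]{Bou23}, and Newton's method can converge linearly at singular roots \cite{DK80}. The work closest to ours is that of Rebjock and Boumal \cite{RB23a,RB23b}. They point out that the Hessian typically has negative eigenvalues at points arbitrarily close to non-isolated minima, and that these force an exact trust-region step to the boundary. They give an example in which capture of the iterates fails for this reason. On the positive side, trust regions with truncated conjugate gradients \cite{RB23b} and cubic regularization \cite{YZS19,RB23a} remain superlinear under a local error bound.

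These results do not determine what Newton's method or exact trust regions do on \eqref{sync} in the long run. One might expect that they move along the optimal class for a while and then settle, or at least that the classes converge superlinearly. We show that both expectations fail. All methods below use the exponential map, as in \cite{ZLS23}, and exact arithmetic.
\begin{itemize}
\item \emph{Newton's method.} For $d=3$, $n\ge4$ and each small $t>0$, we construct an open set of noise matrices that satisfy \eqref{noise} and $\|\Delta\|<29nt$. From an open set of starting points accumulating at the optimum, every Newton step multiplies the gradient norm by about $120t^2$ and turns every block by about $24t$ radians (Theorem~\ref{thm:newton}). Two gradient steps achieve a factor below $107t^2$ on the same instances. The order $t^2$ matches a general upper bound for steps of this length (Proposition~\ref{prop:upper}).
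\item \emph{Iterates of the trust-region method.} Let $d\ge3$, and cap the radius at $8\sqrt n$ or less. For almost every $C$ and every starting point, the method with exact or nearly exact steps either stops at an exact critical point or has non-convergent iterates (Theorem~\ref{thm:noconv}). No noise assumption is needed.
\item \emph{Rate of the trust-region method.} Let $d\ge3$, and consider any nondegenerate local minimizer whose quotient Hessian has condition number below $\kappa$. With exact steps and a cap of at most $3\sqrt{n/\kappa}$, every infinite run approaching its class has a contraction factor bounded away from zero (Theorem~\ref{thm:rate}). This covers every instance satisfying \eqref{noise}, with caps up to $\sqrt{7n}$. For $d=3$, sufficiently small noise and a cap in $[2\sqrt n,8\sqrt n]$, the factor is eventually at least $1/10$ (Theorem~\ref{thm:so3}). The factor of the gradient method, in contrast, tends to zero with the noise.
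\end{itemize}
Thus the sequential convergence in \cite{ZLS23} does not extend to these two methods on the original manifold, and neither method upgrades the linear rate guarantee to a superlinear one. The cause is the noncommutativity of $\SO(d)$. It produces a cross term in the quadratic model that is as large as the whole model decrease.

\subsection{Notation}
We assume $n\ge2$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius inner product and norm, $\|\cdot\|$ for the operator norm, and $\|X\|_\infty:=\max_i|X_i|$ for the largest norm of a $d\times d$ block. The $i$-th block row of $C$ is $C_{i,:}$. For a positive definite operator $H$, we put $|X|_H^2:=\langle X,HX\rangle$. Unless stated otherwise, constants in $O(\cdot)$ may depend on the instance and on the parameters of the algorithm.

\subsection{Organization}
Section~\ref{sec:pre} collects facts about the quotient and the rotation group. Section~\ref{sec:geo} compares the quadratic model with the true effect of a step and estimates the quotient Hessian at the optimum. Sections~\ref{sec:newton} and~\ref{sec:tr} treat the Newton and trust-region methods, and Section~\ref{sec:con} concludes. Two auxiliary proofs are in the appendix.

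\section{Preliminaries}\label{sec:pre}

\subsection{Basic Facts on the Quotient}
Except where $C$ or $\Delta$ is mentioned, $F$ may be any smooth function on $\SO(d)^n$ with $F(GQ)=F(G)$ for all $Q\in\SO(d)$. This includes incomplete measurement graphs and smooth robust losses.

We identify the tangent vector $[G_1X_1;\ldots;G_nX_n]$ at $G$ with $X\in\Skew(d)^n$. The exponential map is then $G\exp X:=[G_1\exp X_1;\ldots;G_n\exp X_n]$. The horizontal space is
\[
\cH:=\Big\{W\in\Skew(d)^n\ \Big|\ \sum_iW_i=0\Big\}.
\]
Each $X$ splits uniquely as $X_i=W_i+E$ with $W\in\cH$ and $E\in\Skew(d)$. We write $X=W+E$ and note that $|X|^2=|W|^2+n|E|^2$.

The Riemannian gradient $g=g(G)$ lies in $\cH$ by invariance. The quadratic model
\[
m_G(X):=\langle g,X\rangle+\tfrac12\langle X,\Hess F(G)[X]\rangle
\]
is the second-order Taylor polynomial of $X\mapsto F(G\exp X)-F(G)$. Let $H=H(G)$ be the compression of $\Hess F(G)$ to $\cH$. This is the horizontal lift of the quotient Hessian \cite[Section 3]{ZLS23}. Replacing $G$ by $GQ$ transforms $g$, $H$ and $m_G$ by the isometry $X_i\mapsto Q^\top X_iQ$.

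We call a critical point $\hG$ a \emph{nondegenerate minimizer} if $H(\hG)\succ0$. Near such a class, $|g(G)|$ is comparable to $\operatorname{dist}(G,[\hG])$, and $F(G)-F(\hG)$ is comparable to its square.

\subsection{Properties of the Rotation Group}
For $E\in\Skew(d)$, let $\ad_E$ act blockwise by $X_i\mapsto EX_i-X_iE$. This operator is skew-adjoint and preserves $\cH$. We will apply to it the entire functions
\begin{align*}
\psi(z)&:=\int_0^1e^{sz}\,ds,&\varphi(z)&:=\int_0^1(1-s)e^{sz}\,ds,\\
\beta(z)&:=\int_0^1s(1-s)e^{sz}\,ds,&\gamma(z)&:=\frac13\int_0^1s(1-s)^2e^{sz}\,ds.
\end{align*}
Integration by parts gives
\begin{equation}\label{eq:ids}
\psi=1+z\varphi=2\varphi+z\beta,\qquad\beta=\tfrac13\varphi+z\gamma,\qquad\tau:=1-\Big(1-\frac z2\Big)\psi=\tfrac12z^2\beta.
\end{equation}
For skew-adjoint $A$, the integrals show that $\|\psi(A)\|\le1$, $\|\psi(A)-I\|\le\|A\|/2$, $\|\beta(A)\|\le1/6$ and $\|\gamma(A)\|\le1/36$. The following standard facts are proved in Appendix~\ref{app:a}.

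\begin{lemma}\label{lem:lie}
Let $d\ge3$ and $E,W\in\Skew(d)$.
\begin{itemize}
\item[\rm(i)] $\|\ad_E\|\le|E|$, and $\max_{|E'|=1}|\ad_{E'}X|^2\ge|X|^2/d$ for every $X\in\Skew(d)^n$.
\item[\rm(ii)] $|\exp(E+W)\exp(-E)-I-\psi(\ad_E)W|\le|W|^2/2$.
\item[\rm(iii)] $\exp E\ne I$ if $0<|E|<2\sqrt2\pi$.
\end{itemize}
\end{lemma}

\section{Second-Order Geometry of the Original Manifold}\label{sec:geo}

\subsection{The Quadratic Model and the True Step}
From now on $d\ge3$. The steps of interest have a small horizontal part, but their vertical part need not be small. We therefore need expansions that are uniform in $E$.

\begin{lemma}\label{lem:step}
Let $X=W+E$, $A:=\ad_E$ and $V:=\psi(A)W$. Then
\begin{equation}\label{eq:model}
m_G(X)=\langle g-\tfrac12Ag,W\rangle+\tfrac12\langle W,HW\rangle.
\end{equation}
For small $W$, uniformly in $G$ and $E$, there is $Z=V+O(|W|^2)$ in $\Skew(d)^n$ with $G\exp X=(G\exp Z)\exp E$, and
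\begin{align}
F(G\exp X)-F(G)&=\langle g,V\rangle+\tfrac12\langle V,HV\rangle+O(|g||W|^2+|W|^3),\label{eq:value}\\
g(G\exp Z)&=g+HV+O(|g||W|+|W|^2).\label{eq:grad}
\end{align}
\end{lemma}
\begin{proof}
The Baker--Campbell--Hausdorff formula gives
\[
\exp(t(W_i+E))\exp(-tE)=\exp\big(tW_i+\tfrac12t^2(AW)_i+O(t^3)\big).
\]
By invariance,
\[
F(G\exp tX)=F(G)+t\langle g,W\rangle+\tfrac12t^2\big(\langle g,AW\rangle+\langle W,HW\rangle\big)+O(t^3).
\]
Since $A$ is skew-adjoint, this is \eqref{eq:model}.

Put $Z_i:=\log(\exp(E+W_i)\exp(-E))$. Lemma~\ref{lem:lie}(ii) gives $Z=V+O(|W|^2)$, where $V\in\cH$ and $|V|\le|W|$. Expanding $F(G\exp Z)$ yields \eqref{eq:value}. The derivative of $t\mapsto g(G\exp tV)$ at $0$ differs from the covariant derivative $\Hess F(G)[V]$ by a connection term that is bilinear in $(g,V)$. Also, $\Hess F(G)[V]=HV+O(|g||V|)$ by \eqref{eq:model}. This proves \eqref{eq:grad}.
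\end{proof}

A first consequence is that definiteness of the quotient Hessian never lifts to semidefiniteness at a non-critical point; compare \cite{WBS16}.

\begin{prop}[Indefiniteness]\label{prop:indef}
If $g(G)\ne0$, then $\Hess F(G)$ has a negative eigenvalue.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:lie}(i), there is $E$ with $u:=\ad_Eg\ne0$. For $X=tu+E$, equation \eqref{eq:model} gives $\langle X,\Hess F(G)[X]\rangle=-t|u|^2+t^2\langle u,Hu\rangle$. This is negative for small $t>0$.
\end{proof}

When $H\succ0$, we use the following notation, with $A=\ad_E$:
\begin{equation}\label{eq:not}
\begin{gathered}
x:=H^{-1}g,\qquad u:=Ag,\qquad W_E:=-H^{-1}(g-\tfrac12u),\\
q(E):=|g-\tfrac12u|_{H^{-1}}^2,\qquad y:=x+\psi(A)W_E.
\end{gathered}
\end{equation}
Completing the square in \eqref{eq:model} gives
\begin{equation}\label{eq:square}
m_G(W+E)=-\tfrac12q(E)+\tfrac12|W-W_E|_H^2.
\end{equation}
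By \eqref{eq:grad}, the gradient after the step $W_E+E$ is $Hy$ to first order, up to a rotation. Note that $Hy$ is unchanged if $H$ is multiplied by a positive scalar. We will see that Newton's method minimizes $q$, whereas an exact trust-region step nearly maximizes $q$ over a ball.

\subsection{The Quotient Hessian at the Optimum}
We measure the noise by
\[
\delta:=\frac{\|\Delta G^\star\|_\infty+\|\Delta\|}{n}+\frac{4\sqrt d\,\|\Delta\|^2}{n^{3/2}}+\frac{24d\,\|\Delta\|^2}{n^2}.
\]
Under \eqref{noise}, we have $\delta\le0.05+0.025+0.006+0.043<1/8$. The next result is a two-sided version, at the optimum only, of the Hessian estimate in \cite[Theorem 5.1]{ZLS23}. Its proof follows similar lines and is given in Appendix~\ref{app:b}.

\begin{prop}\label{prop:cond}
If $\delta<1$, then every optimal solution $\hG$ of \eqref{sync} satisfies $\|H(\hG)/(2n)-I\|\le\delta$. In particular, under \eqref{noise}, $\hG$ is a nondegenerate minimizer and the condition number of $H(\hG)$ is below $9/7$.
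\end{prop}

For later use, expanding the cost of \eqref{sync} along $G\exp tX$ gives
\begin{equation}\label{eq:hess}
\tfrac12\langle X,\Hess F(G)[X]\rangle=\sum_i\langle X_i^\top X_i,G_i^\top C_{i,:}G\rangle-\sum_{i,j}\tr(X_i^\top G_i^\top C_{ij}G_jX_j).
\end{equation}

\begin{remark}[Two benchmarks]\label{rem:bench}
Let $\delta<1$, and apply \eqref{eq:grad} with $E=0$ near $[\hG]$. After the gradient step $X=-g/(2n)$, the gradient has norm at most
\[
\|H(\hG)/(2n)-I\|\,|g|+O(|g|^2)\le\delta|g|+O(|g|^2).
\]
After the quotient Newton step $X=-H^{-1}g$, it has norm $O(|g|^2)$. In both cases the step lengths are summable from nearby starting points, so the iterates converge.
\end{remark}

\section{Riemannian Newton Method with Convergence Analysis}\label{sec:newton}

We write $g_k:=g(G^k)$ for the gradient at the $k$-th iterate.

\begin{alg}[Newton Method on $\SO(d)^n$]\label{alg:newton}
Given $G^0$, for $k=0,1,\ldots$, solve $\Hess F(G^k)[X^k]=-g_k$ and set $G^{k+1}:=G^k\exp X^k$.
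\end{alg}

Newton steps are the stationary points of $m_G$. Suppose that $H\succ0$. Since $q$ is a linear least-squares objective, \eqref{eq:square} shows that these points are exactly
\begin{equation}\label{eq:newton}
X=W_E+E,\qquad E\in\operatorname{argmin}q.
\end{equation}
Hence $\Hess F(G)$ is nonsingular if and only if $E\mapsto\ad_Eg$ is injective. We first bound the effect of one step from above.

\begin{prop}[Upper Bound]\label{prop:upper}
Suppose that $\|H(G)/(2n)-I\|\le\lambda\le1/8$ and that $|g|$ is small. Then every Newton step $X=W_E+E$ satisfies
\[
|\ad_Eg|\le3\lambda|g|\quad\text{and}\quad|g(G\exp X)|\le2\lambda\min\{4,|E|\}\,|g|+O(|g|^2).
\]
\end{prop}
\begin{proof}
Rescale $H$ so that $\|H-I\|\le\lambda$; then $\|H^{-1}-I\|\le8\lambda/7$. Differentiating $q(sE)$ at $s=1$ and using $u\perp g$, we get $\frac12\langle u,H^{-1}u\rangle=\langle u,x-g\rangle$. Hence $|u|\le\frac{18}7\lambda|g|$, and in particular $W_E=O(|g|)$. By \eqref{eq:ids},
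\[
y=\tfrac12A\beta(A)u+(I-\psi(A))(x-g)+\tfrac12\psi(A)(H^{-1}-I)u.
\]
Put $a:=\min\{4,|E|\}$. Since $z\beta(z)=\int_0^1(2s-1)e^{sz}ds$, we have $\|A\beta(A)\|\le\min\{\frac12,|E|/6\}\le a/6$. Also $\|I-\psi(A)\|\le a/2$ and $|u|\le a|g|$. Thus
\[
|Hy|\le\tfrac98\big(\tfrac3{14}+\tfrac47+\tfrac47\big)\lambda a|g|\le2\lambda a|g|,
\]
and \eqref{eq:grad} gives the claim.
\end{proof}

So the asymptotic contraction factor is $O(\lambda)$. It is $O(\lambda^2)$ if the smallest singular value of $E\mapsto\ad_Eg/|g|$ stays bounded below, because then $|E|=O(\lambda)$. The main result of this section shows that the order $\lambda^2$ is attained at every step of a run, in a way that survives perturbation of both the data and the starting point.

\begin{theorem}[Loss of Quadratic and Sequential Convergence]\label{thm:newton}
Let $d=3$, $n\ge4$ and $G^\star\in\SO(3)^n$. For every sufficiently small $t>0$, there is a nonempty open set of noise matrices $\Delta$, all satisfying \eqref{noise} and $\|\Delta\|<29nt$, with the following properties.
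\begin{itemize}
\item[\rm(i)] Problem \eqref{sync} has a unique optimal class $[\hG]$, and $\|H(\hG)/(2n)-I\|<10.3\,t$.
\item[\rm(ii)] There is an open set of starting points, with $\hG$ in its closure, from which Algorithm~\ref{alg:newton} has a nonsingular Hessian at every iterate, $[G^k]\to[\hG]$, and
\[
119\,t^2|g_k|\le|g_{k+1}|\le121\,t^2|g_k|\quad\text{for all }k\ge0.
\]
\item[\rm(iii)] Along these runs, $(G_i^k)^\top G_i^{k+1}$ is a rotation by an angle between $23t$ and $25t$ for all $i$ and $k$. In particular, $\{G^k\}$ does not converge.
\end{itemize}
\end{theorem}
\begin{proof}
Identify $w\in\mathbb R^3$ with the skew-symmetric matrix $[w]_\times$ of $v\mapsto w\times v$. Then $\ad_w$ is the cross product with $w$, and $\cH=\mathbb R^3\otimes\mathbf 1^\perp$. In this proof we use the Euclidean inner product on these spaces. It is half the Frobenius one, so ratios of norms are unchanged, and $\exp[w]_\times$ is a rotation by the angle $|w|$.

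The plan is to find an attracting fixed direction for the gradient.

\emph{Step 1: the limiting map.} Let $H=2n(I+tP)$, where $P$ is a self-adjoint operator on $\cH$. Consider $g$ for which $\xi\mapsto\ad_\xi g$ is injective, and let $\mathcal T(g)$ be the range of this map. The minimizer $E$ of $q$ is smooth in $(t,g)$. It vanishes at $t=0$ because $g\perp\mathcal T(g)$. The normal equations give $E=t\,e(g)+O(t^2)$, where $e(g)$ is determined by
\begin{equation}\label{eq:e}
\ad_{e(g)}g+2Pg\perp\mathcal T(g).
\end{equation}
Next, $H\psi(A)H^{-1}=I+\frac12A+\frac16A^2+\frac t2(PA-AP)+O(t^3)$. Substituting this into $Hy=g-H\psi(A)H^{-1}(g-\frac12Ag)$ yields, locally uniformly in $g$,
\begin{equation}\label{eq:Y}
Hy=t^2Y(g)+O(t^3),\qquad Y(g):=\tfrac1{12}a^2g+\tfrac12(aP-Pa)g,\qquad a:=\ad_{e(g)}.
\end{equation}

\emph{Step 2: a fixed direction.} Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, and choose orthonormal $f_1,f_2,f_3\in\mathbf 1^\perp$. Define the orthonormal vectors
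\[
b_1:=\frac{e_1\otimes f_1+e_2\otimes f_2}{\sqrt2},\qquad b_2:=\frac{e_2\otimes f_1-e_1\otimes f_2}{\sqrt2},\qquad b_3:=e_3\otimes f_3,
\]
and let $\cV$ be their span. The operator $J:=\ad_{e_3}$ satisfies $Jb_1=b_2$, $Jb_2=-b_1$ and $Jb_3=0$. For $\zeta\perp e_3$, the operator $\ad_\zeta$ maps $\cV$ into $\cV^\perp$. Set $P=0$ on $\cV^\perp$ and
\[
Pb_1=-2b_2,\qquad Pb_2=-2b_1-10b_3,\qquad Pb_3=-10b_2.
\]
Then $\|P\|=\sqrt{104}<10.3$, and the Frobenius norm of $P$ is $\sqrt{208}$.

Let $g=b_1+\sigma b_2+\omega b_3$. The blocks of $g$ are not all parallel, so $\xi\mapsto\ad_\xi g$ is injective. Equation \eqref{eq:e} gives $e(g)=\theta e_3$ with
\[
\theta=-\frac{2\langle Jg,Pg\rangle}{|Jg|^2}=\frac{4+20\omega-4\sigma^2}{1+\sigma^2},
\]
and a direct calculation gives
\begin{equation}\label{eq:YV}
Y(g)=\theta\Big[\Big(2+5\omega-\frac\theta{12}\Big)b_1-\Big(2+\frac\theta{12}\Big)\sigma b_2+5b_3\Big].
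\end{equation}
At $g_*:=b_1+b_3$ we obtain $e(g_*)=24e_3$ and $Y(g_*)=120g_*$.

\emph{Step 3: the direction is attracting.} On the hyperplane $\{\langle g,b_1\rangle=1\}$, near $g_*$, put $\Phi(g):=Y(g)/\langle Y(g),b_1\rangle$. We claim that $\|D\Phi(g_*)\|\le4/5$. By \eqref{eq:YV},
\[
D\Phi(g_*)b_2=-\tfrac45b_2,\qquad D\Phi(g_*)b_3=-\tfrac23b_3.
\]
Now let $v\in\cV^\perp$. Write $De(g_*)v=24\zeta$ and $K:=\ad_\zeta$, and let $\Pi$ be the orthogonal projection onto $\mathcal T(g_*)$. The vector in \eqref{eq:e} vanishes at $g_*$, since $Pg_*=-12b_2$. Differentiating \eqref{eq:e} and using $Pv=0$ therefore gives
\[
Kg_*=-\Pi Jv.
\]
Here $b_2\in\mathcal T(g_*)$ and $Jv\in\cV^\perp$. Taking the inner product with $b_2$ shows that $\zeta\perp e_3$. Hence $K\cV\subseteq\cV^\perp$, and one computes $|Kb_2|^2=\frac12|\zeta|^2$ and $|Kg_*|^2=\frac32|\zeta|^2$. Differentiating \eqref{eq:Y}, and using $P=0$ on $\cV^\perp$, we find
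\[
DY(g_*)v=48(J^2v+JKg_*+Kb_2)-144Kb_2=48\big(J(I-\Pi)Jv-2Kb_2\big)\in\cV^\perp.
\]
Consequently $D\Phi(g_*)$ preserves $\cV^\perp$, and
\[
|D\Phi(g_*)v|\le\frac{48}{120}\Big(|(I-\Pi)Jv|+\frac2{\sqrt3}|\Pi Jv|\Big)\le\frac25\sqrt{\frac73}\,|v|\le\frac45|v|.
\]
This proves the claim.

We can thus choose a small closed ball $\mathcal B$ around $g_*$ in the hyperplane on which $\xi\mapsto\ad_\xi g$ is injective and
\begin{equation}\label{eq:trap}
Y(g)\in\operatorname{int}\mathcal K,\qquad119<\frac{|Y(g)|}{|g|}<121,\qquad23<|e(g)|<25,
\end{equation}
where $\mathcal K:=\{sg\mid s>0,\ g\in\mathcal B\}$.

\emph{Step 4: realization by a noise matrix.} Conjugating $C$ by $\operatorname{Diag}(G_i^\star)$, we may assume that all $G_i^\star=I$. Extend $P$ by zero to $(\mathbb R^3)^n$, denote its $3\times3$ blocks by $P_{ij}$, and set
\[
\Delta_{ij}:=nt\big(2P_{ij}^\top-\tr(P_{ij})I\big).
\]
This matrix is symmetric, and $\Delta G^\star=0$ because $\sum_jP_{ij}=0$. In Frobenius norm,
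\[
|2P_{ij}^\top-\tr(P_{ij})I|^2=4|P_{ij}|^2-\tr(P_{ij})^2,
\]
so $\|\Delta\|\le2\sqrt{208}\,nt<29nt$. For small $t$, condition \eqref{noise} holds strictly and the columns of $G^\star$ span the top eigenspace of $C$. Hence $[G^\star]$ is the unique optimal class. The identity
\[
\tr([w]_\times^\top M[w']_\times)=w^\top(\tr(M)I-M^\top)w'
\]
and \eqref{eq:hess} give $H(G^\star)=2n(I+tP)$.

By compactness and the implicit function theorem, every nearby noise matrix also has a unique optimal class. It has a representative $\hG$ near $G^\star$, with $H(\hG)$ as close as we wish to $2n(I+tP)$. This proves (i).

\emph{Step 5: the nonlinear iteration.} Fix $t$ so small that $121t^2<1/2$ and that, for $H=2n(I+tP)$, conditions \eqref{eq:trap} hold on $\mathcal B$ with $(t^{-2}Hy,t^{-1}E)$ in place of $(Y,e)$. By compactness, they persist under sufficiently small changes of $H$, of $Hy/|g|$ and of $E$. They extend to $\mathcal K$, because $Hy$ and $E$ are homogeneous in $g$ of degrees one and zero. Take the open set of noise matrices in Step 4 small enough for this margin.

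Let $G$ be close to $\hG$ with $g(G)\in\mathcal K$. The Newton step \eqref{eq:newton} is unique and $W_E=O(|g|)$. By Lemma~\ref{lem:step}, the next iterate is equivalent to $G\exp Z$, where
\[
Z=O(|g|),\qquad g(G\exp Z)=Hy+O(|g|^2).
\]
So the gradient at $G\exp Z$ lies in $\mathcal K$, its norm lies between $119t^2|g|$ and $121t^2|g|$, and each angle $|E+(W_E)_i|$ lies between $23t$ and $25t$.

The algorithm commutes with right multiplication by $\SO(3)$, so we may continue from $G\exp Z$. The gradients decrease geometrically, and these representatives therefore move a total distance $O(|g_0|)$. The argument thus applies for all $k$ if $G^0$ is close enough to $\hG$ and $g_0\in\operatorname{int}\mathcal K$. Such points form an open set. It has $\hG$ in its closure, since $g(\hG\exp(sH(\hG)^{-1}g_*))=sg_*+O(s^2)$. This proves (ii) and (iii).
\end{proof}

\begin{remark}
By Remark~\ref{rem:bench} and (i), two gradient steps near the optimum multiply the gradient norm by less than $107t^2$. On these runs, one Newton step on the original manifold gains less than that. Newton's method on the quotient converges quadratically on the same instances.
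\end{remark}

\section{Riemannian Trust-Region Method with Convergence Analysis}\label{sec:tr}

We use the standard radius rule of \cite{ABG07}.

\begin{alg}[Trust-Region Method on $\SO(d)^n$]\label{alg:tr}
The input is $G^0$, radii $0<R_0\le\bar R$ and $\eta\in(0,\frac14)$. For $k=0,1,\ldots$:
\begin{enumerate}
\item Stop if $g_k=0$. Otherwise compute a step $X^k$ for the subproblem $\min_{|X|\le R_k}m_{G^k}(X)$.
\item Set $\rho_k:=\big(F(G^k\exp X^k)-F(G^k)\big)/m_{G^k}(X^k)$.
\item Set $R_{k+1}:=R_k/4$ if $\rho_k<\frac14$; set $R_{k+1}:=\min\{2R_k,\bar R\}$ if $\rho_k>\frac34$ and $|X^k|\ge R_k$; and set $R_{k+1}:=R_k$ otherwise.
\item If $\rho_k>\eta$, accept the step: $G^{k+1}:=G^k\exp X^k$. Otherwise set $G^{k+1}:=G^k$.
\end{enumerate}
\end{alg}

A run is \emph{infinite} if it never stops. A step is \emph{exact} if it is a global minimizer of the subproblem. For a fixed $\nu\in(0,1]$, a step $X$ at $G$ with radius $R$ is \emph{admissible} if
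\[
|X|\le1.1R,\qquad m_G(X)\le\nu\min_{|X'|\le R}m_G(X'),\qquad|X|\ge\nu R\ \text{ whenever }\Hess F(G)\not\succeq0.
\]
Exact steps are admissible, since they lie on the boundary when the Hessian has a negative eigenvalue. So are the nearly exact steps of Mor\'e and Sorensen \cite{MS83}, with relative tolerance at most $0.1$ and zero absolute tolerance.

\subsection{Failure of Sequential Convergence}
By Proposition~\ref{prop:indef}, every admissible step has length at least $\nu R_k$. The main point is therefore to show that the radius does not tend to zero.

\begin{lemma}[Staying near the Optimal Class]\label{lem:stay}
Let $\hG$ be a nondegenerate minimizer, and let all steps be admissible. There are $R_*>0$ and arbitrarily small neighborhoods $\mathcal U$ of $[\hG]$ with the following property. If $G^{k_0}\in\mathcal U$, then for all $k\ge k_0$ in the run,
\[
G^k\in\mathcal U,\qquad|W^k|=O(|g_k|),\qquad R_k\ge\min\{R_{k_0},R_*/4\},
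\]
where $X^k=W^k+E^k$. If the run is infinite, then infinitely many steps are accepted and $[G^k]\to[\hG]$ R-linearly.
\end{lemma}
\begin{proof}
Near $[\hG]$ we have $H\succeq\mu I$ for some $\mu>0$. From $m_G(X)<0$ and \eqref{eq:model}, we get $\mu|W|\le(2+|E|)|g|$. As $R\le\bar R$, this gives $W=O(|g|)$. Both $W$ and $E$ are $O(R)$. Moreover,
\[
V-W=O(|E||W|),\qquad V-W-\tfrac12AW=O(|E|^2|W|).
\]
Comparing \eqref{eq:model} with \eqref{eq:value}, we obtain
\[
F(G\exp X)-F(G)-m_G(X)=O(R|g||W|).
\]
On the other hand, minimizing the model along $-g$ shows that
\begin{equation}\label{eq:cauchy}
-m_G(X)\ge c|g|\min\{R,|g|\}\ge c'|g||W|
\end{equation}
for constants $c,c'>0$. Hence $\rho=1+O(R)$, and there is $R_*>0$ such that $\rho>\frac34$ whenever $R\le R_*$.

A step changes the distance to $[\hG]$ by at most $|Z|=O(|g|)$, and accepted steps decrease $F$. So we may take for $\mathcal U$ the part near $[\hG]$ of a sublevel set $\{F<F(\hG)+s\}$ with $s>0$ small. The run stays in $\mathcal U$, and the bound on $R_k$ follows.

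Each rejection divides the radius by four, so the number of consecutive rejections is bounded. By \eqref{eq:cauchy}, each accepted step decreases $F$ by at least a fixed multiple of $|g_k|^2$, and hence of $F(G^k)-F(\hG)$. This gives the linear convergence.
\end{proof}

\begin{theorem}[Non-Convergence of the Iterates]\label{thm:noconv}
Let $d\ge3$ and $\bar R\le8\sqrt n$, and run Algorithm~\ref{alg:tr} with admissible steps. If the iterates of an infinite run converge, then their limit is a critical point at which $H$ is singular. Consequently, for Lebesgue-almost every symmetric matrix $C$, no infinite run on \eqref{sync} has convergent iterates, whatever the starting point.
\end{theorem}
\begin{proof}
Let $G^k\to G^\infty$. Suppose first that $\Hess F(G^\infty)$ has a negative eigenvalue. For large $k$, the model decrease is then at least $cR_k^2$ with $c>0$, while the model error is $O(R_k^3)$. So small radii are never reduced, the radii are bounded below, and infinitely many steps are accepted. Each of these decreases $F$ by a fixed amount, which is impossible. Thus $\Hess F(G^\infty)\succeq0$, and $g(G^\infty)=0$ by Proposition~\ref{prop:indef}.

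Suppose next that $H(G^\infty)\succ0$. By Lemma~\ref{lem:stay}, the radii are bounded below, $W^k\to0$, and infinitely many steps are accepted. We have
\[
\nu^2R_k^2\le|W^k|^2+n|E^k|^2\le(1.1\bar R)^2.
\]
Along a subsequence of accepted steps, therefore, $E^k\to E$ with $0<|E|\le8.8<2\sqrt2\pi$. Passing to the limit gives $G^\infty=G^\infty\exp E$, contrary to Lemma~\ref{lem:lie}(iii). Hence $H(G^\infty)$ is singular.

For the last statement, identify the quotient with the slice $\{G_1=I\}$. There the cost equals $-2\sum_{j\ge2}\langle C_{j1},G_j\rangle$ plus a smooth function that does not involve these blocks of $C$. Adding a linear function to a smooth function on a submanifold of Euclidean space gives a Morse function for almost every choice of coefficients \cite[Chapter 1, \S7]{GP74}. By Fubini's theorem, for almost every $C$, the operator $H$ is nonsingular at all critical points.
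\end{proof}

\subsection{Lower Bounds on the Rate}
We now show that the motion along the optimal class also limits the progress in the quotient.

\begin{lemma}[One Exact Step]\label{lem:exact}
Let $\hG$ be a critical point such that the spectrum of $H(\hG)$ lies in $(\mu,L)$, where $\mu>0$, and put $\kappa:=L/\mu$. Fix $R_{\min}>0$. Let $G$ be sufficiently close to $[\hG]$, with $\eps:=|g|>0$. Let $X=W+E$ be an exact step with radius $R\in[R_{\min},\bar R]$, and put $r:=R/\sqrt n$. Then $r-O(\eps^2)\le|E|\le r$ and, in the notation \eqref{eq:not},
\begin{gather}
q(E)\ge\max_{|E'|\le r}q(E')-O(\eps^4),\label{eq:qmax}\\
|g(G\exp X)|=|Hy|+O(\eps^2),\qquad\rho=\frac{|x|_H^2-|y|_H^2}{q(E)}+O(\eps).\label{eq:ratio}
\end{gather}
Moreover:
\begin{itemize}
\item[\rm(a)] if $r\sqrt\kappa\le\frac15$, then $\rho>\frac34$;
\item[\rm(b)] if $r\sqrt\kappa\le3$, then $|g(G\exp X)|\ge\dfrac{r^2}{50d\kappa}|g|$.
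\end{itemize}
\end{lemma}
\begin{proof}
We may assume $\mu I\preceq H\preceq LI$. Since $|X|=R$ and $W=O(\eps)$, the estimate for $|E|$ follows.

Let $E_*$ maximize $q$ over the ball of radius $r$. Choose a constant $c$ such that $|W_{E'}|\le c\eps$ on this ball. For $E':=(1-c^2\eps^2/R^2)E_*$, the step $W_{E'}+E'$ is feasible and $q(E')=q(E_*)-O(\eps^4)$. Comparing it with $X$ in \eqref{eq:square} gives
\[
q(E_*)-q(E)+|W-W_E|_H^2=O(\eps^4).
\]
This proves \eqref{eq:qmax}, together with $W=W_E+O(\eps^2)$ and $m_G(X)=-\frac12q(E)+O(\eps^4)$. In particular, $q(E)\ge\eps^2/L-O(\eps^4)$. Now \eqref{eq:value} and \eqref{eq:grad} give \eqref{eq:ratio}.

(a) We have $|u|_{H^{-1}}\le r\sqrt\kappa\,|x|_H$. Hence $|x+W_E|_H\le0.1|x|_H$ and $\sqrt{q(E)}=|W_E|_H\le1.1|x|_H$. Also,
\[
|(\psi(A)-I)W_E|_H\le\tfrac12r\sqrt\kappa\,|W_E|_H\le0.11|x|_H.
\]
So $|y|_H\le0.21|x|_H$, and $\rho\ge(1-0.21^2)/1.21-O(\eps)=0.79-O(\eps)$.

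(b) Put $\ell:=-\langle u,x\rangle$ and $p:=\langle u,H^{-1}u\rangle$, so that $q(\pm E)=|x|_H^2\pm\ell+p/4$. In \eqref{eq:qmax}, compare $E$ first with $-E$, and then with both signs of a matrix of norm $r$ provided by Lemma~\ref{lem:lie}(i). We obtain
\begin{equation}\label{eq:lp}
\ell\ge-O(\eps^4),\qquad\ell+\frac p4\ge\frac{r^2\eps^2}{4dL}-O(\eps^4).
\end{equation}
For $|\theta|\le3$,
\[
|\varphi(\mathrm i\theta)|\ge\int_0^1(1-s)\cos\big(\theta(s-\tfrac13)\big)\,ds\ge\frac12-\frac{\theta^2}{72}\ge\frac38.
\]
As $\|A\|\le r\le3$, the operator $\varphi(A)$ is invertible and $\|\varphi(A)^{-1}\|\le8/3$. Thus $\Gamma:=\gamma(A)\varphi(A)^{-1}$ has norm at most $2/27$.

We test $\varphi(A)^{-1}y$ against $g$. By \eqref{eq:ids}, $1-\psi=-z\varphi$ and $\psi=(2+z/3)\varphi+z^2\gamma$. Since $y=(I-\psi(A))x+\frac12\psi(A)H^{-1}u$, it follows that
\[
\varphi(A)^{-1}y=-Ax+\big(I+\tfrac16A+\tfrac12A^2\Gamma\big)H^{-1}u.
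\]
Using that $A$ is skew-adjoint and $H$ is self-adjoint, we get the identity
\[
-\langle g,\varphi(A)^{-1}y\rangle=2\ell+\frac p6+\frac12\langle u,A\Gamma H^{-1}u\rangle.
\]
Because $|u|\,|H^{-1}u|\le\sqrt\kappa\,p$, the last term is at most $r\sqrt\kappa\,p/27\le p/9$ in absolute value. With \eqref{eq:lp}, this gives
\[
\frac83\eps|y|\ge2\ell+\frac p{18}=\frac29\Big(\ell+\frac p4\Big)+\frac{16}9\ell\ge\frac{r^2\eps^2}{18dL}-O(\eps^4).
\]
Therefore $|Hy|\ge\mu|y|\ge r^2\eps/(48d\kappa)-O(\eps^3)$, and (b) follows from \eqref{eq:ratio}.
\end{proof}

\begin{theorem}[No Superlinear Rate]\label{thm:rate}
Let $d\ge3$, and let $\hG$ be a nondegenerate minimizer such that $H(\hG)$ has condition number less than $\kappa$. Run Algorithm~\ref{alg:tr} with exact steps and $\bar R\le3\sqrt{n/\kappa}$.
\begin{itemize}
\item[\rm(i)] In every infinite run with an accumulation point in $[\hG]$, the classes converge R-linearly to $[\hG]$, the iterates do not converge, and for all large $k$,
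\[
|g_{k+1}|\ge\frac{R_k^2}{50nd\kappa}|g_k|,\qquad R_k\ge\min\Big\{\bar R,\frac1{20}\sqrt{\frac n\kappa}\Big\}.
\]
\item[\rm(ii)] Given $R_0$, every starting point sufficiently close to $[\hG]$, but not in $[\hG]$, produces such an infinite run.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Lemma~\ref{lem:stay} gives the convergence of the classes and a positive lower bound on the radii. Theorem~\ref{thm:noconv} shows that the iterates do not converge. Lemma~\ref{lem:exact} applies for all large $k$. Its part (b) gives the gradient bound for accepted steps, and the bound is trivial for rejected ones. All steps lie on the boundary, so by part (a) a radius $R_k\le\frac15\sqrt{n/\kappa}$ is replaced by $\min\{2R_k,\bar R\}$. The radius therefore reaches the stated bound and never falls below it afterwards.

(ii) Take $R_{\min}:=\min\{R_0,R_*/4\}$, and choose $\mathcal U$ in Lemma~\ref{lem:stay} so small that Lemma~\ref{lem:exact} applies throughout $\mathcal U$. Part (b) then shows that $g_k\ne0$ for all $k$.
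\end{proof}

\begin{remark}
By Proposition~\ref{prop:cond}, the theorem applies with $\kappa=9/7$ and $\bar R\le\sqrt{7n}$ to every instance satisfying \eqref{noise}. The dependence on $R_k^2/n$ is sharp for fixed $d$. Indeed, if $\Delta=0$, then $H(\hG)=2nI$ and $Hy=\tau(A)g+O(\eps^2)$. By \eqref{eq:ids}, accepted steps then satisfy $|g_{k+1}|\le(R_k^2/(12n)+o(1))|g_k|$.
\end{remark}

For $d=3$ and small noise, we can locate the radius that the algorithm selects. This gives a much stronger bound, which does not depend on $n$.

\begin{theorem}[Explicit Rate for $d=3$]\label{thm:so3}
There is an absolute constant $\delta_0>0$ with the following property. Let $d=3$ and $\delta\le\delta_0$, and let $\hG$ be an optimal solution of \eqref{sync}. Run Algorithm~\ref{alg:tr} with exact steps and $2\sqrt n\le\bar R\le8\sqrt n$. In every infinite run with an accumulation point in $[\hG]$, for all large $k$, the step is accepted, it turns every block by more than one radian, and
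\[
|g_{k+1}|\ge\tfrac1{10}|g_k|.
\]
Given $R_0$, every starting point sufficiently close to $[\hG]$, but not in $[\hG]$, produces such a run.
\end{theorem}
\begin{proof}
For $\delta_0<1/3$, Proposition~\ref{prop:cond} lets us use Lemmas~\ref{lem:stay} and~\ref{lem:exact} with $\kappa=2$. Put $\theta:=R/\sqrt{2n}\le\sqrt{32}$. Up to $O(\eps^2)$, this is the angle of the rotation generated by $E$. The radius argument in Theorem~\ref{thm:rate} did not use the upper bound on $\bar R$, so $\theta_k\ge1/40$ for large $k$.

Let $h(\theta):=|\tau(\mathrm i\theta)|$. Since $e^{-\mathrm i\theta/2}\beta(\mathrm i\theta)=\int_0^1s(1-s)\cos(\theta(s-\frac12))\,ds$, we have
\begin{equation}\label{eq:h}
\frac{\theta^2}{12}-\frac{\theta^4}{480}\le h(\theta)\le\frac{\theta^2}{12}.
\end{equation}
In particular, $h$ is bounded away from zero on $[1/40,\sqrt{32}]$.

Write $\approx$ for equality up to an absolute multiple of $\delta_0$ plus $O(\eps)$. View the blocks of $g$ as vectors in $\mathbb R^3$, and let $\alpha$ be the fraction of $|g|^2$ that lies in the plane orthogonal to the axis of $E$. Let $\bar\alpha(g)$ be the maximum of this fraction over all axes. Averaging over three orthogonal axes shows that $\bar\alpha(g)\ge2/3$.

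If $H=2nI$, then $Hy=\tau(A)g$ and $2n\,q(E)=|g|^2+|u|^2/4$. The operator $\tau(A)$ vanishes on the axis, and on the orthogonal plane it scales lengths by $h(\theta)+O(\eps^2)$. As $|E|\le8$, Proposition~\ref{prop:cond} and \eqref{eq:ratio} give
\begin{equation}\label{eq:so3}
\frac{2n\,q(E)}{|g|^2}\approx1+\frac{\alpha\theta^2}4,\qquad\frac{|g(G\exp X)|}{|g|}\approx h(\theta)\sqrt\alpha,\qquad\rho\approx\frac{1-\alpha h(\theta)^2}{1+\alpha\theta^2/4}.
\end{equation}
The first relation holds for every choice of axis. So for $\theta\ge1/40$, \eqref{eq:qmax} implies $\alpha\approx\bar\alpha(g)$. The vector $\tau(A)g$ then has norm comparable to $|g|$, and all its blocks lie in one plane. By \eqref{eq:grad}, an accepted step therefore yields $\bar\alpha(g_{k+1})\approx1$. Rejected steps do not change the gradient. Hence, for all large $k$, we have $\alpha\approx1$ and
\[
\rho_k\approx\varrho(\theta_k),\qquad\varrho(\theta):=\frac{1-h(\theta)^2}{1+\theta^2/4}.
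\]
By \eqref{eq:h},
\begin{align*}
\varrho(\theta)&>0.752\quad\text{for }\theta\le1.12,&\varrho(\theta)&<0.749\quad\text{for }\theta\ge1.16,\\
\varrho(\theta)&>0.34\quad\text{for }\theta\le2.32,&\varrho(\theta)&<0.247\quad\text{for }\theta\ge3.5.
\end{align*}

Take $\delta_0$ small enough that the errors in $\approx$ are eventually below $10^{-4}$. A late increase of the radius can occur only when $\theta_k<1.16$. After such an increase, $\theta$ stays below $2.32$ and the radius never decreases again. The radius is thus eventually monotone. By the update rule and the bounds $1/40\le\theta_k\le\sqrt{32}$, it is eventually constant.

From then on $\rho_k\ge\frac14$, so all steps are accepted and $\theta<3.5$. Also $\theta>1.12$, because otherwise the radius would increase, the cap being at $\theta\ge\sqrt2$. Since $W^k\to0$, every block is turned by more than one radian. On $[1.12,3.5]$, \eqref{eq:h} gives $h>0.101$, and the gradient bound follows from \eqref{eq:so3}.

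The last statement is proved as in Theorem~\ref{thm:rate}(ii). The new gradient is nonzero by Lemma~\ref{lem:exact}(b) when $\theta<1/40$, and by \eqref{eq:so3} with $\alpha\approx\bar\alpha(g)\ge2/3$ when $\theta\ge1/40$.
\end{proof}

\begin{remark}
The gradient method with stepsize $1/(2n)$ has asymptotic factor at most $\delta$. In the setting of Theorem~\ref{thm:so3}, it therefore gains at least $\log_{10}(1/\delta)$ digits per iteration in the limit. The exact trust-region method gains at most one, even when $\Delta=0$.
\end{remark}

\section{Conclusion}\label{sec:con}
For the gradient method, it does not matter whether rotation synchronization is solved on the original manifold or on the quotient. For two classical second-order methods it does. On $\SO(3)^n$, Newton's method can lose both superlinear and sequential convergence, robustly and at arbitrarily small noise. For all $d\ge3$, and under the stated caps on the radius, the exact trust-region method loses both near every nondegenerate optimum.

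Our lower bounds do not apply to truncated conjugate gradient steps or to cubic regularization, which are known to be fast near such optima, and we have not treated retractions other than the exponential map. It remains open whether Newton's method on $\SO(d)^n$ fails to converge quadratically for almost every instance and almost every starting point near the optimum.

\appendix
\section{Proof of Lemma \ref{lem:lie}}\label{app:a}
Let $\pm\mathrm i\theta_j$ be the pairs of nonzero eigenvalues of $E$, so that $|E|^2=2\sum_j\theta_j^2$.

(i) The nonzero eigenvalues of $\ad_E$ have modulus $|\theta_j|$ or $|\theta_j\pm\theta_l|$ with $j\ne l$. Each of these is at most $|E|$. The Killing form of $\Skew(d)$ gives $\sum_a|\ad_{E_a}X|^2=(d-2)|X|^2$ for any orthonormal basis $\{E_a\}$. Some basis element therefore satisfies
\[
|\ad_{E_a}X|^2\ge\frac{2(d-2)}{d(d-1)}|X|^2\ge\frac{|X|^2}d.
\]

(ii) With $E_t:=E+tW$, we have $\frac{d}{dt}\exp E_t=\int_0^1e^{sE_t}We^{(1-s)E_t}ds$. At $t=0$ this equals $(\psi(\ad_E)W)\exp E$. Differentiating once more, and using that all the exponentials are orthogonal, bounds the second derivative by $|W|^2$. Taylor's formula gives the claim; see also \cite[Appendix A]{ZLS23}.

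(iii) If $\exp E=I$, then every $\theta_j$ is a multiple of $2\pi$. So either $E=0$ or $|E|\ge2\sqrt2\pi$.\qed

\section{Proof of Proposition \ref{prop:cond}}\label{app:b}
Choose an orthogonal matrix $Q$ that minimizes $D:=|\hG-G^\star Q|$. We use \cite[Lemma 4.1]{ZLS23}: if $\hG^\top\hG=nI$ and $\tr(\hG^\top C\hG)\ge\tr(G^{\star\top}CG^\star)$, then $D\le4\sqrt d\,\|\Delta\|/\sqrt n$. Put
\[
\omega:=\tfrac12D^2+\|\Delta G^\star\|_\infty+\|\Delta\|D,\qquad\text{so that}\qquad\omega+D^2+\|\Delta\|\le n\delta<n.
\]
Orthogonal matrices with opposite determinants are at distance at least $2$. Since $D^2<n$, it follows that $\det Q=1$.

By the choice of $Q$, we have $G^{\star\top}\hG=QS$ with $0\preceq S\preceq nI$ and $\tr(nI-S)=D^2/2$. Hence
\[
C_{i,:}\hG=G_i^\star QS+\Delta_{i,:}G^\star Q+\Delta_{i,:}(\hG-G^\star Q)
\]
is within $\omega$ of $nG_i^\star Q$ in operator norm. So $B_i:=\hG_i^\top C_{i,:}\hG$ has positive determinant and singular values in $[n-\omega,n+\omega]$. It is symmetric because $g(\hG)=0$.

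If $B_i$ had a negative eigenvalue, it would have two. Let $X$ be supported on block $i$ and generate a rotation in the plane of two corresponding eigenvectors. The right-hand side of \eqref{eq:hess} is then at most $(-n+\omega+\|\Delta\|)|X|^2<0$, which contradicts optimality. Therefore $\|B_i-nI\|\le\omega$ for all $i$.

Finally, let $W\in\cH$ and $T:=[\hG_1W_1;\ldots;\hG_nW_n]$. Then $\hG^\top T=0$, so $|G^{\star\top}T|=|(G^\star Q-\hG)^\top T|\le D|W|$. Thus $|\tr(T^\top CT)|\le(D^2+\|\Delta\|)|W|^2$, and \eqref{eq:hess} gives
\[
\big|\tfrac12\langle W,H(\hG)W\rangle-n|W|^2\big|\le(\omega+D^2+\|\Delta\|)|W|^2\le n\delta|W|^2.
\]
This is the first claim. The second follows from $(1+\delta)/(1-\delta)<9/7$ for $\delta<1/8$.\qed

\end{document}
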